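\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{hypo}{Hypothesis}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Optimal control of membrane filtration systems\\ with arbitrarily many singular arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We maximize the net production of a membrane over a finite horizon, in a filtration/backwash model with one fouling variable. Kalboussi \emph{et al.} proposed a feedback for the case where the steady-state production rate has a single peak, and left open the case of several singular arcs. We give the value function, all the optimal controls and an optimal feedback for locally Lipschitz data, the only monotonicity assumption being that the filtration flux decreases to zero with fouling. The synthesis can contain infinitely many singular arcs. For a single peak, we find a necessary and sufficient condition for the earlier feedback to be optimal. This condition fails in one of the two original examples, where we correct the dispersal curve. Still for a single peak, we solve the unrelaxed problem with at most $N$ backwashes, for every $N$.
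\end{abstract}

\section{Introduction}

A membrane loses permeability as matter builds up on it. Backwashing restores the permeability, but consumes both time and filtrate. In practice it is often triggered when a measured quantity crosses a set-point \cite{Smith}, and one would like to know which schedule is the best.

Kalboussi, Rapaport, Bayen, Ben Amar, Ellouze and Harmand \cite{K} studied this question with the Pontryagin Maximum Principle. Their main result \cite[Theorem 4.1]{K} is a feedback built from one singular arc and one curve $\mathcal C$, part of which is described as a dispersal curve.\footnote{All statements and numbers quoted from \cite{K} refer to the arXiv version dated September 30, 2017.} They assume that the attachment and detachment rates are monotone, and that the steady-state production rate $\gamma$ has a single critical point, which is a maximum. Multiple singular arcs are listed as a matter for future work. Related studies deal with relaxation \cite{IFAC}, other backwash fluxes \cite{JMS}, energy criteria \cite{Aichouche,Ellouze} and adaptive control \cite{Chaaben}. Competing singular arcs have been investigated for infinite-horizon variational problems \cite{RC} and for fed-batch reactors \cite{RD}. We know of no synthesis for the filtration problem when $\gamma$ has several peaks, and of no earlier correction of the dispersal curve of \cite{K}.

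Here we remove the hypothesis on $\gamma$ and the monotonicity of both rates, and we allow any non-negative loss of filtrate during cleaning. The filtration flux is still assumed to decrease to zero. We show that one should backwash when the remaining time exceeds a threshold $\Theta(m)$, which is given by a comparison of two integrals. Even for a single peak, the graph of $\Theta$ can differ from $\mathcal C$. Theorem 4.1 of \cite{K} therefore needs an additional condition, which we determine exactly. Without it, the production of that feedback can be an arbitrarily small fraction of the optimum.

Our proofs compare trajectories directly. Removing an exact differential from the criterion is the classical idea behind most rapid approach paths \cite{Miele,SS}. We combine it with a classification of trajectories by their lowest point, with the envelope of F.~Riesz's rising sun lemma, and with an argument of monotone differences in the spirit of \cite{Topkis}. The rest of the paper has the following plan.
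\begin{itemize}
\item Section \ref{model} introduces the model and a basic identity.
\item Section \ref{singular} reduces the problem to the maximization of an explicit function of one variable.
\item Section \ref{synthesis} describes the threshold, the dispersal points and the singular arcs. It leads to the main result (Theorem \ref{main}) and to the comparison with \cite{K} (Corollary \ref{old}).
\item Section \ref{finite} treats controls with values $\pm1$ and a bounded number of backwashes.
\item Section \ref{examples} gives an example with infinitely many singular arcs, and revisits the Cogan--Chellam example of \cite{K}.
\end{itemize}

\section{Model description and preliminary results}\label{model}

The mass $m$ of the cake layer obeys
\begin{equation}\label{dyn}
\dot m=\frac{1+u}{2}f_1(m)-\frac{1-u}{2}f_2(m),\qquad m(0)=m_0>0,
\end{equation}
where $u(\cdot)$ is measurable with values in $[-1,1]$. The value $u=1$ is filtration and $u=-1$ is backwash. The net production over a duration $\tau\ge0$ is
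\[
J(u)=\int_0^\tau r(m(t),u(t))\,dt,\qquad r(m,u):=\frac{1+u}{2}g(m)-\frac{1-u}{2}k(m).
\]
We denote its supremum by $V(\tau,m_0)$. For a problem posed on $[0,T]$, $\tau=T-t$ is the remaining time. Controls that agree almost everywhere are identified. The following hypothesis is in force throughout the paper.

\begin{hypo}\label{H1}
The functions $f_1,f_2,g,k$ are locally Lipschitz on $\mathbb R_+$, and
\begin{enumerate}
\item[i.] $f_1>0$ and $\int_0^{\infty}dm/f_1(m)=+\infty$,
\item[ii.] $f_2(0)=0$ and $f_2(m)>0$ for $m>0$,
\item[iii.] $g$ is strictly decreasing with limit $0$ at infinity, and $k\ge0$.
\end{enumerate}
\end{hypo}

In \cite{K} the data are $C^1$, $k=g$, $f_1$ is decreasing and $f_2$ is increasing. The choice $k=0$ models cleaning by relaxation. Put
\[
F(x,x'):=\int_x^{x'}\frac{dm}{f_1(m)},\qquad B(x,x'):=\int_x^{x'}\frac{dm}{f_2(m)} .
\]
For $x\le x'$, these are the times needed to filter from $x$ to $x'$ and to backwash from $x'$ to $x$. Since $F(m_0,\infty)=B(0,m_0)=\infty$, solutions of \eqref{dyn} are global and positive. We also set
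\[
\bar u:=\frac{f_2-f_1}{f_1+f_2},\qquad \gamma:=\frac{gf_2-kf_1}{f_1+f_2},\qquad \rho:=\frac1{f_1}+\frac1{f_2}.
\]
The control $\bar u(m)$ keeps the state at rest at $m$, with production rate $\gamma(m)$. A \emph{singular arc} is such a rest. One has $\gamma<g$, $\gamma(0)\le0$ and, for every constant $h$,
\begin{equation}\label{rho}
(\gamma-h)\rho=\frac{g-h}{f_1}-\frac{k+h}{f_2}.
\end{equation}
Write $x_+=\max(x,0)$. Let $y(h):=g^{-1}(h)$ for $0<h\le g(0)$, and $y(0):=+\infty$. The synthesis is built from
\[
\Gamma(m):=\max_{x\ge m}\gamma(x)_+,\qquad \theta(m):=F\big(m,y(\Gamma(m))\big),\qquad
\mathcal S:=\{m\;|\;\gamma(m)=\Gamma(m)>0\}.
\]

\begin{lemma}\label{env}
The function $\Gamma$ is non-increasing and locally Lipschitz, satisfies $\Gamma<g$, and is locally constant on $\{\gamma<\Gamma\}$. The function $\theta$ is continuous with values in $(0,+\infty]$.
\end{lemma}
\begin{proof}
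Since $\gamma_+<g$ and $g$ decreases to $0$, the maximum is attained and $\Gamma<g$. For $s<m$ one has $\Gamma(s)=\max(\Gamma(m),\max_{[s,m]}\gamma)$. This gives the local constancy, and the bound $0\le\Gamma(s)-\Gamma(m)\le\max_{[s,m]}\gamma-\gamma(m)$. The claim on $\theta$ follows from $\Gamma<g$ and Hypothesis \ref{H1}.
\end{proof}

\begin{lemma}
Along a solution of \eqref{dyn}, let $w_1:=1-\dot m/f_1(m)$ and $w_2:=1+\dot m/f_2(m)$. Then $w_1\ge0$ with equality exactly when $u=1$, and $w_2\ge0$ with equality exactly when $u=-1$. For every constant $h$,
\begin{equation}\label{id}
r-h=\frac{g-h}{f_1}\,\dot m-(h-\gamma)w_1=\frac{k+h}{f_2}\,\dot m-(h-\gamma)w_2 .
\end{equation}
\end{lemma}
\begin{proof}
The signs follow from \eqref{dyn}. The three members of \eqref{id} are affine in $u$, and they equal $\gamma-h$ at $u=\bar u(m)\in(-1,1)$. The second one agrees with $r-h$ at $u=1$, and the third one does at $u=-1$.
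\end{proof}

\section{Singular arcs and first optimality results}\label{singular}

We define the \emph{forward strategy} from a state $m$ with remaining time $\tau$ as follows.
\begin{itemize}
\item If $\tau\le\theta(m)$, filter until the end.
\item If $\tau>\theta(m)$, then $\Gamma(m)>0$. Let $z$ be the smallest maximizer of $\gamma$ on $[m,\infty)$, which is also the first point of $\mathcal S\cap[m,\infty)$. Filter up to $z$, rest there for a time $\tau-\theta(m)$, and filter up to $y(\Gamma(m))$.
\end{itemize}
In the second case $z<y(\Gamma(m))$ because $g(z)>\gamma(z)$, and the total duration is $\tau$.

During filtration the quantity $\theta(m(t))-(\tau-t)$ does not decrease, and it is constant as long as $\Gamma(m(t))$ is. Hence every tail of a forward strategy is the forward strategy from the current point.

Let $\eta(\tau,m)$ be the value of $g$ after filtering from $m$ for a time $\tau$, and put
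\[
H(\tau,m):=\max\big(\eta(\tau,m),\Gamma(m)\big),\qquad U(\tau,m):=\int_0^\tau H(\sigma,m)\,d\sigma .
\]
The function $H$ is positive and non-increasing in each variable, and $H(\tau,m)>\Gamma(m)$ exactly when $\tau<\theta(m)$. The forward strategy produces $U(\tau,m)$ and ends at $y(H(\tau,m))$.

Now fix $(\tau,m_0)$. The levels that a backwash can reach form the compact interval $I:=\{s\in(0,m_0]\;|\;B(s,m_0)\le\tau\}$. For $s\in I$ set
\begin{equation}\label{P}
\tau_s:=\tau-B(s,m_0),\qquad H_s:=H(\tau_s,s),\qquad P(s):=U(\tau_s,s)-\int_s^{m_0}\frac{k}{f_2}\,dm .
\end{equation}
Then $P(s)$ is the production of the strategy $\Sigma_s$ that backwashes down to $s$ and continues with the forward strategy. Finally, for $0<h\le g(0)$, let
\[
\Lambda(h,s):=h\tau+\int_{m_0}^{y(h)}\frac{g-h}{f_1}\,dm+\int_s^{m_0}(\gamma-h)\rho\,dm .
\]

\begin{prop}\label{bound}
Let $u(\cdot)$ be a control, $s$ the minimum of its trajectory, and $t_*$ the first time at which $s$ is attained. Then, for every $h\in(0,g(0)]$ with $h\ge\Gamma(s)$,
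\begin{equation}\label{ineq}
J(u)\le P(s)=\Lambda(H_s,s)\le\Lambda(h,s).
\end{equation}
One has $J(u)=P(s)$ if and only if $g(m(\tau))=H_s$ and, for almost every $t$ with $\gamma(m(t))\ne H_s$,
\[
u(t)=-1\ \text{ if } t<t_*,\qquad u(t)=1\ \text{ if } t>t_* .
\]
In particular $V(\tau,m_0)=\max_I P$.
\end{prop}
\begin{proof}
Clearly $s\in I$. Integrate the last member of \eqref{id} on $[0,t_*]$ and the middle one on $[t_*,\tau]$. With \eqref{rho}, this gives
\[
J(u)=\Lambda(h,s)-\int_{m(\tau)}^{y(h)}\frac{g-h}{f_1}\,dm-\int_0^{t_*}(h-\gamma)w_2\,dt-\int_{t_*}^{\tau}(h-\gamma)w_1\,dt .
\]
The first integral is non-negative and vanishes only if $m(\tau)=y(h)$. The other two have non-negative integrands, since $\gamma(m(t))\le\Gamma(s)\le h$. Thus $J(u)\le\Lambda(h,s)$, and in particular $P(s)\le\Lambda(h,s)$. For the strategy $\Sigma_s$ and $h=H_s$ the three integrals vanish, so $P(s)=\Lambda(H_s,s)$. Taking $h=H_s$ for a general control gives the first inequality and its equality case. The maximum of $P$ exists by continuity.
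\end{proof}

\begin{lemma}\label{deriv}
The functions $U$ and $V$ are locally Lipschitz on $[0,\infty)\times(0,\infty)$. The function $P$ is Lipschitz on $I$, and almost everywhere
\begin{equation}\label{dP}
P'(s)=\rho(s)\big(H_s-\gamma(s)\big)+\big(\tau_s-\theta(s)\big)_+\Gamma'(s).
\end{equation}
\end{lemma}
\begin{proof}
Let $E(p,q,h):=\int_p^q\max(\eta(\sigma,0),h)\,d\sigma$. Since $\eta(\cdot,0)$ is continuous and strictly decreasing, $E$ is $C^1$. For $p\le q$, $\partial_hE$ is the length of $\{\sigma\in[p,q]\;|\;\eta(\sigma,0)<h\}$. One has
\[
U(\tau,s)=E\big(F(0,s),F(0,s)+\tau,\Gamma(s)\big),
\]
so $U$ and $P$ are locally Lipschitz. At the point that corresponds to $(\tau_s,s)$, the partial derivatives of $E$ are $-g(s)$, $H_s$ and $(\tau_s-\theta(s))_+$. The derivative of $F(0,s)+\tau_s$ is $\rho(s)$. Wherever $\Gamma$ is differentiable we thus get
\[
P'=-\frac g{f_1}+\rho H_s+(\tau_s-\theta)_+\Gamma'+\frac k{f_2},
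\]
which is \eqref{dP}. Finally, parametrize $s\in I$ as the level reached after backwashing for a time $\lambda\tau$, with $\lambda\in[0,1]$. Then $V$ is a maximum of functions of $(\tau,m_0)$ that are locally Lipschitz uniformly in $\lambda$.
\end{proof}

\begin{corollary}\label{signs}
The following properties hold.
\begin{enumerate}
\item[\emph{(i)}] $P$ is strictly increasing on any interval at each point of which $\tau_s<\theta(s)$ or $\gamma(s)<\Gamma(s)$.
\item[\emph{(ii)}] $P$ is strictly decreasing on any interval on which $\tau_s>\theta(s)$, $\gamma=\Gamma$ and $\gamma$ is strictly decreasing.
\item[\emph{(iii)}] A maximizer $s<m_0$ of $P$ belongs to $\mathcal S$ and satisfies $\tau_s\ge\theta(s)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In case (i), $H_s>\gamma(s)$ and the last term of \eqref{dP} vanishes. In case (ii), $H_s=\gamma(s)$ and $P'=(\tau_s-\theta)\gamma'$. The condition in (i) is open, so it fails at a maximizer $s<m_0$. Then $\gamma(s)=\Gamma(s)$ and $\theta(s)\le\tau_s<\infty$, which forces $\Gamma(s)>0$.
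\end{proof}

\section{Switching locus and full synthesis}\label{synthesis}

\subsection{The backwash threshold}

We first show that a longer horizon favors a deeper backwash.

\begin{lemma}\label{mono}
Fix $0<s<m_0$, and regard $D:=P(s)-P(m_0)$ as a function of $\tau\ge B(s,m_0)$. Then $D$ is $C^1$ and non-decreasing. If $D(\tau)\ge0$ and $\gamma$ is not constant on $[s,m_0]$, then $D'(\tau)>0$.
\end{lemma}
\begin{proof}
One has $D'(\tau)=H(\tau_s,s)-H(\tau,m_0)\ge0$. If both terms equal $h$, then \eqref{ineq} gives
\[
D(\tau)=\Lambda(h,s)-\Lambda(h,m_0)=\int_s^{m_0}(\gamma-h)\rho\,dm .
\]
Since $h\ge\Gamma(s)$, this is negative unless $\gamma\equiv h$ on $[s,m_0]$.
\end{proof}

With $\inf\emptyset=+\infty$ and the notation \eqref{P}, define
\begin{equation}\label{Theta}
\Theta(m_0):=\inf\left\{\tau\ge0\;\Big|\;\exists s\in I:\ \int_s^{m_0}\big(\tau_x-\theta(x)\big)_+|\Gamma'(x)|\,dx>\int_s^{m_0}\big(H_x-\gamma(x)\big)\rho(x)\,dx\right\}.
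\end{equation}

\begin{prop}\label{thr}
One has $V(\tau,m_0)>U(\tau,m_0)$ if and only if $\tau>\Theta(m_0)$. Moreover, $\Theta(m_0)$ is finite if and only if $\Gamma(m_0)<\Gamma(0)$.
\end{prop}
\begin{proof}
By \eqref{dP}, the inequality in \eqref{Theta} means $P(s)>P(m_0)=U(\tau,m_0)$. So the set in \eqref{Theta} is $\{\tau\;|\;V>U\}$. It is open, it does not contain $0$, and by Lemma \ref{mono} it is stable under increasing $\tau$. This proves the first claim.

If $\Gamma$ is constant on $[0,m_0]$, this set is empty. Otherwise choose $s\in(0,m_0)$ with $\Gamma(s)>\Gamma(m_0)$. Then $D'(\tau)\to\Gamma(s)-\Gamma(m_0)>0$ as $\tau\to\infty$, so $D$ is eventually positive.
\end{proof}

\subsection{Dispersal curve}

We call $(\tau,m_0)$ a \emph{dispersal point} if the forward strategy and some $\Sigma_s$ with $s<m_0$ are both optimal. We call a level $z\in\mathcal S$ \emph{active} if $\theta(z)<\Theta(z)$. The active levels will carry the singular arcs of the synthesis. Both notions have a simple description under the next hypothesis, which is not needed for Theorem \ref{main}.

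\begin{hypo}\label{H2}
Every $m>0$ has a left and a right neighborhood on each of which $\gamma$ is strictly monotone.
\end{hypo}

\begin{prop}\label{disp}
Assume Hypothesis \ref{H2}, and let $m_0>0$.
\begin{enumerate}
\item[\emph{(i)}] If $\tau<\Theta(m_0)$, then $m_0$ is the only maximizer of $P$.
\item[\emph{(ii)}] If $m_0\in\mathcal S$ is not a local maximizer of $\gamma$, then $\Theta(m_0)\le\theta(m_0)$.
\item[\emph{(iii)}] If $\Theta(m_0)<\infty$ and $(\Theta(m_0),m_0)$ is not a dispersal point, then $m_0\in\mathcal S$, $m_0$ is not a local maximizer of $\gamma$, and $\Theta(m_0)=\theta(m_0)$.
\item[\emph{(iv)}] A level $z\in\mathcal S$ is active if and only if it is a local maximizer of $\gamma$ and, for $(\tau,m_0)=(\theta(z),z)$, the only maximizer of $P$.
\end{enumerate}
\end{prop}
\begin{proof}
(i) If $s<m_0$ is a maximizer, Lemma \ref{mono} gives $P(s)>P(m_0)$ for every longer horizon. Hence $\Theta(m_0)\le\tau$.

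(ii) Here $\gamma$ is strictly decreasing on a left neighborhood of $m_0$, on which it therefore equals $\Gamma$. If $\tau>\theta(m_0)$, Corollary \ref{signs}(ii) applies near $m_0$ and gives $V>U$.

(iii) Take horizons $\tau^n\downarrow\Theta(m_0)$, with associated functions $P_n$ and maximizers $s_n$, so that $P_n(s_n)>P_n(m_0)$. Any limit point of $(s_n)$ is a maximizer for $\tau=\Theta(m_0)$, hence $s_n\to m_0$. There is $x_n\in(s_n,m_0)$ at which \eqref{dP} holds and $P_n'(x_n)<0$. This forces $\Gamma'(x_n)<0$ and $\tau^n>\theta(x_n)$. By Lemma \ref{env},
\[
\gamma(x_n)=\Gamma(x_n)>\Gamma(m_0)\ge\gamma(m_0),
\]
so $m_0$ is not a local maximizer. In the limit, $\gamma(m_0)=\Gamma(m_0)$ and $\theta(m_0)\le\Theta(m_0)<\infty$. Thus $m_0\in\mathcal S$, and (ii) gives the equality.

(iv) The conditions are necessary by (i) and (ii). Conversely, they give $V=U$ at $(\theta(z),z)$, so $\theta(z)\le\Theta(z)$. Equality is excluded by (iii).
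\end{proof}

\subsection{Full synthesis}

\begin{theorem}\label{main}
Assume only Hypothesis \ref{H1}, and let $T>0$.
\begin{enumerate}
\item[\emph{(i)}] The value function is $V(\tau,m_0)=\max_I P$, with $P$ given by \eqref{P}. A control is optimal if and only if the minimum of its trajectory maximizes $P$ and the equality conditions of Proposition \ref{bound} hold.
\item[\emph{(ii)}] With $\Theta$ given by \eqref{Theta}, consider the feedback
\begin{equation}\label{fb}
u[t,m]=\left|\begin{array}{cl}
-1&\text{if } T-t>\Theta(m),\\
\bar u(m)&\text{if } m\in\mathcal S\text{ and }\theta(m)<T-t\le\Theta(m),\\
1&\text{otherwise.}
\end{array}\right.
\end{equation}
From every initial condition in $[0,T)\times(0,\infty)$, the closed-loop system has a solution made of at most three arcs: a bang arc, a singular arc and a final filtration.
\item[\emph{(iii)}] Every absolutely continuous solution of the closed-loop system is optimal.
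\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Proposition \ref{bound}.

For (ii), let $s$ be the largest maximizer of $P$, and follow the optimal strategy $\Sigma_s$. By Corollary \ref{signs}(iii) it has the stated form. Consider a point $x\in(s,m_0]$ of its backwash arc. Up to an additive constant, the function $P$ attached to $(\tau_x,x)$ is the restriction of the original one to $I\cap(0,x]$. Since $P(s)>P(x)$, Proposition \ref{thr} gives $\tau_x>\Theta(x)$, and \eqref{fb} equals $-1$.

After the backwash, each tail of $\Sigma_s$ is both optimal and a forward strategy. Hence $V=U$ and $T-t\le\Theta(m(t))$ along this part. A forward strategy starts with a rest exactly when $m\in\mathcal S$ and $T-t>\theta(m)$, and it starts with filtration otherwise. This agrees with \eqref{fb}, which proves (ii). It also shows that, from any $(t,m)$ with $t<T$, some optimal trajectory uses the constant control $u[t,m]$ on an interval $[t,t+\varepsilon)$.

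For (iii), let $m(\cdot)$ be a closed-loop solution and put $v(t):=V(T-t,m(t))$. This function is Lipschitz by Lemma \ref{deriv}. Take $t<T$ at which $v$ and $m$ are differentiable and the closed-loop equation holds. Let $m^*$ be the optimal trajectory from $(t,m(t))$ just described. Then $m(t+\delta)-m^*(t+\delta)=o(\delta)$ as $\delta\downarrow0$. Since $V$ is locally Lipschitz,
\[
v(t+\delta)=V\big(T-t-\delta,m^*(t+\delta)\big)+o(\delta)=v(t)-\delta\,r\big(m(t),u[t,m(t)]\big)+o(\delta).
\]
So $\dot v=-r$ almost everywhere. As $v(T)=0$, the production of $m(\cdot)$ equals the value at its initial condition.
\end{proof}

If $\gamma\le0$ everywhere, then $\theta=\Theta=\infty$ and \eqref{fb} reduces to $u=1$, as in \cite{K}. The other case considered there is covered by the following hypothesis.

\begin{hypo}\label{H3}
There is $\bar m>0$ such that $\gamma(\bar m)>0$, and $\gamma$ is strictly increasing on $[0,\bar m]$ and strictly decreasing on $[\bar m,\infty)$.
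\end{hypo}

The curve $\mathcal C$ of \cite{K} is the part of the graph of $\tilde T:=T-\theta$ where $m\ge\bar m$ and $\tilde T>0$. The feedback of \cite[Theorem 4.1]{K} is
\begin{equation}\label{fb0}
u^0[t,m]=\left|\begin{array}{cl}
-1&\text{if } m>\bar m\text{ and } T-t>\theta(m),\\
\bar u(\bar m)&\text{if } m=\bar m\text{ and } T-t>\theta(\bar m),\\
1&\text{otherwise.}
\end{array}\right.
\end{equation}

\begin{corollary}\label{old}
Under Hypothesis \ref{H3}, the feedback \eqref{fb0} is optimal from every initial condition in $[0,T)\times(0,\infty)$ if and only if
\begin{equation}\label{crit}
m\longmapsto\min(T,\theta(m))-B(\bar m,m)\quad\text{is non-increasing on }[\bar m,\infty).
\end{equation}
\end{corollary}
\begin{proof}
Assume \eqref{crit}. For $m\le\bar m$ one has $\Theta(m)=\infty$, and \eqref{fb} and \eqref{fb0} agree. Let $m_0>\bar m$. Then $\Theta(m_0)\le\theta(m_0)$, by Proposition \ref{disp}(ii) when $\theta(m_0)$ is finite. If $\tau\le\min(T,\theta(m_0))$, condition \eqref{crit} gives $\tau_s\le\theta(s)$ on $I\cap[\bar m,m_0]$. As $\Gamma$ is constant below $\bar m$, \eqref{dP} shows that $P$ is non-decreasing, so $\tau\le\Theta(m_0)$. Hence the two feedbacks coincide.

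Now suppose that \eqref{crit} fails. There are $\bar m\le s<m_0$ such that $\tau:=\min(T,\theta(m_0))$ satisfies $\tau_s>\theta(s)$. Let $x$ be the first point of $(s,m_0]$ with $\tau_x=\theta(x)$. By Corollary \ref{signs}(ii), $P(s)>P(x)$. Therefore $\Theta(x)<\tau_x=\theta(x)\le T$. Start from $x$ with a remaining time in $(\Theta(x),\theta(x))$. Then \eqref{fb0} filters until the end and produces $U<V$.
\end{proof}

\begin{remark}
When $\theta$ is finite and $C^1$ on $[\bar m,\infty)$, condition \eqref{crit} reads $1+\tilde T'f_2\ge0$ along $\mathcal C$. The set called the dispersal curve in \cite{K} is the part of $\mathcal C$ where $1+\tilde T'f_2\le0$. So \eqref{fb0} fails to be optimal as soon as this last inequality is strict at one point. The argument of \cite{K} correctly locates the switching points. It overlooks the backwash arcs that start in $\{T-t<\theta(m)\}$ and cross $\mathcal C$ without switching.
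\end{remark}

\section{Synthesis with finitely many backwashes}\label{finite}

A plant can only apply $u=\pm1$, which is how the problem is first posed in \cite{K}. Fix $(\tau,m_0)$ and $N\ge1$. Let $\mathcal U_N$ be the set of controls equal to $-1$ on at most $N$ intervals and to $1$ elsewhere. For $u\in\mathcal U_N$, let $n(x)\le N$ be the number of backwashes that cross the level $x$. During a backwash $w_1\,dt=\rho\,|dm|$, so \eqref{id} gives, for every $h$,
\begin{equation}\label{cross}
J(u)=h\tau+\int_{m_0}^{m(\tau)}\frac{g-h}{f_1}\,dm+\int_0^\infty n\,(\gamma-h)\rho\,dm .
\end{equation}

Let $h>0$ and $a<b$ satisfy $\gamma(a)=\gamma(b)=h$ and $\gamma>h$ on $(a,b)$. Note that $b<y(h)$. The associated \emph{relay} $R_N$ first filters up to $b$ if $m_0<b$, and backwashes down to $a$. It then performs $N-1$ cycles $a\to b\to a$, and finally filters up to $y(h)$. Its duration is
\begin{equation}\label{TN}
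T_N(h)=F(m_0,y(h))+(N-1)\int_a^b\rho\,dm+\int_a^{\max(m_0,b)}\rho\,dm .
\end{equation}
Its crossing number $n^*$ equals $N$ on $(a,b)$, $1$ on $(b,m_0)$ if $m_0>b$, and $0$ elsewhere, apart from endpoints.

\begin{lemma}\label{relay}
Suppose that $T_N(h)=\tau$.
\begin{enumerate}
\item[\emph{(i)}] Let the trajectory of $u\in\mathcal U_N$ have minimum $s\le b$, and assume $\gamma<h$ on $[s,\infty)\setminus[a,b]$. Then $J(u)<J(R_N)$ unless $u=R_N$.
\item[\emph{(ii)}] One has $J(R_N)>\Lambda(h,\min(m_0,b))$. In particular $J(R_N)>P(b)$ if $m_0>b$ and $\Gamma(b)=h$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (i), one has $n\le N$, $n\ge1$ on $(s,m_0)$, and $n=0$ below $s$. Hence $n(\gamma-h)\le n^*(\gamma-h)$ almost everywhere. The first integral in \eqref{cross} is largest when $m(\tau)=y(h)$. Thus $J(u)\le J(R_N)$, and equality forces $n=n^*$ almost everywhere.

In that case there are $N$ backwashes, which all cover $[a,b]$ and end at $a$. They all start at $b$, except for one that starts at $m_0$ when $m_0>b$. The first backwash starts at a level at least $m_0$, so it is the exceptional one. Therefore $u=R_N$.

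For (ii), formula \eqref{cross} gives $J(R_N)=\Lambda(h,\min(m_0,b))+N\int_a^b(\gamma-h)\rho\,dm$, and we conclude with \eqref{ineq}.
\end{proof}

Under Hypothesis \ref{H3}, each $h\in(0,\gamma(\bar m))$ determines $[a,b]=\{\gamma\ge h\}$. The function $T_N$ is continuous and strictly decreasing on this range. It tends to $+\infty$ as $h\to0$, and as $h\to\gamma(\bar m)$ it tends to
\[
T_*:=B(s_0,m_0)+\theta(s_0),\qquad s_0:=\min(m_0,\bar m).
\]
For $\tau>T_*$ there is thus exactly one relay $R_N$ of duration $\tau$. We denote its level by $h_N$ and its upper threshold by $b_N$. We call \emph{sweep} a control that backwashes on an interval $[0,t_1)$, possibly empty, and filters afterwards. A best sweep exists by continuity in $t_1$.

\begin{theorem}\label{thN}
Assume Hypothesis \ref{H3}. For every $N\ge1$, the maximum of $J$ over $\mathcal U_N$ is attained.
\begin{enumerate}
\item[\emph{(i)}] If $\tau\le T_*$, every optimal control is a sweep.
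\item[\emph{(ii)}] If $\tau>T_*$, every optimal control is a sweep or the relay $R_N$. If moreover $m_0\le b_N$, and in particular if $m_0\le\bar m$, then $R_N$ is the only optimal control.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $u\in\mathcal U_N$ be neither a sweep nor the relay, and let $s$ be the minimum of its trajectory. We show that a sweep or the relay is strictly better.

Suppose that $\tau_s\le\theta(s)$. Then $\Sigma_s$ is a sweep and $J(u)\le P(s)$. Equality would require $m(\tau)=y(H_s)$. Since $B(s,m_0)+F(s,y(H_s))=\tau$, only $\Sigma_s$ can visit $s$ and end at that point. So $J(u)<P(s)$.

Suppose that $\tau_s>\theta(s)$ and $s\le\bar m$. As $\theta$ decreases on $(0,\bar m]$, one has $\tau>B(s,m_0)+\theta(s)\ge T_*$, and Lemma \ref{relay}(i) applies.

Suppose finally that $\tau_s>\theta(s)$ and $s>\bar m$. Let $s'$ be the smallest number in $[\bar m,s)$ such that $\tau-B(x,m_0)>\theta(x)$ for all $x\in(s',s]$. Then $s'\in I$, and $P$ is strictly decreasing on $[s',s]$ by Corollary \ref{signs}(ii). If $\tau_{s'}=\theta(s')$, the sweep $\Sigma_{s'}$ is strictly better than $u$. Otherwise $s'=\bar m$ and $\tau>T_*$. Then either $s\le b_N$ and Lemma \ref{relay}(i) applies, or $J(u)\le P(s)<P(b_N)<J(R_N)$ by Lemma \ref{relay}(ii).

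This proves the existence and the form of optimal controls. If $m_0\le b_N$, Lemma \ref{relay}(i) applies to every control in $\mathcal U_N$, which gives the last claim.
\end{proof}

When each backwash has a fixed cost, their optimal number is explicit. The rule below is analogous to the area condition for $(r,Q)$ inventory policies \cite{Zheng}. Put $A(h):=\int_0^\infty(\gamma-h)_+\rho\,dm$. This function is continuous and strictly decreasing on $(0,\gamma(\bar m)]$, and it vanishes at $\gamma(\bar m)$.

\begin{corollary}
Assume Hypothesis \ref{H3}, $m_0\le\bar m$ and $\tau>\theta(m_0)$. Subtract from $J$ a cost $\kappa>0$ per backwash, and maximize over $\bigcup_N\mathcal U_N$. If $A(h^*)=\kappa$ for some $h^*>0$ and
\[
\nu:=\frac{\tau-F(m_0,y(h^*))}{\int_{\{\gamma\ge h^*\}}\rho\,dm}>0,
\]
then $R_{\lfloor\nu\rfloor}$ or $R_{\lceil\nu\rceil}$ is optimal, where $R_0$ stands for $u\equiv1$. Otherwise $u\equiv1$ is optimal.
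\end{corollary}
\begin{proof}
For real $\lambda\ge0$, define $T_\lambda$ by \eqref{TN} and $h_\lambda$ by $T_\lambda(h_\lambda)=\tau$. On $(0,\gamma(\bar m))$, the function $h\mapsto\Lambda(h,m_0)+\lambda A(h)$ has the increasing derivative $\tau-T_\lambda(h)$. Its minimum $v(\lambda)$ is therefore attained at $h_\lambda$. The function $v$ is concave, with supergradient $A(h_\lambda)$ at $\lambda$. By \eqref{cross}, $v(N)=J(R_N)$ for all integers $N\ge0$.

By Theorem \ref{thN}, it remains to maximize $v(N)-\kappa N$. In the first case $h_\nu=h^*$, so $\nu$ maximizes the concave function $v(\lambda)-\kappa\lambda$. Otherwise $A(h_0)\le\kappa$, and $0$ does.
\end{proof}

With several peaks, relays remain exactly optimal when $N$ is large and the relaxed optimum is unique.

\begin{prop}
Assume Hypothesis \ref{H2}. Suppose that the problem with controls in $[-1,1]$ has a unique optimal trajectory from $(\tau,m_0)$, and that this trajectory rests at a level $z$ for a positive time. Then, for all large $N$, the only optimal control in $\mathcal U_N$ is a relay with $a<z<b$.
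\end{prop}
\begin{proof}
By uniqueness and Corollary \ref{signs}(iii), the only maximizer of $P$ is $s^*=\min(m_0,z)$. Also, $z$ is the only maximizer of $\gamma$ on $[s^*,\infty)$, since the rest could be moved to any other one. The level $z$ is active by Theorem \ref{main}, so it is a local maximizer of $\gamma$ by Proposition \ref{disp}.

By Hypothesis \ref{H2}, there is then $\varepsilon>0$ with the following property. For $h$ slightly below $\gamma(z)$, the set $\{x\ge s^*-\varepsilon\;|\;\gamma(x)\ge h\}$ is an interval $[a,b]$ with $\gamma>h$ inside, which varies continuously and shrinks to $z$. In particular, $\gamma=\Gamma$ is strictly decreasing just to the right of $z$. As $h\uparrow\gamma(z)$, $T_N(h)$ tends to $B(s^*,m_0)+\theta(s^*)<\tau$, whereas $T_N(h)\to\infty$ as $N\to\infty$ for fixed $h$. So for large $N$ there is a relay of duration $\tau$, and its level tends to $\gamma(z)$. By Lemma \ref{relay}(ii),
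\[
\liminf_{N\to\infty}J(R_N)\ge\Lambda(\gamma(z),s^*)=P(s^*).
\]
Let $u\in\mathcal U_N$ satisfy $J(u)\ge J(R_N)$, and let $s$ be the minimum of its trajectory. Since $P(s)\ge J(R_N)$, $s$ tends to $s^*$ as $N\to\infty$, uniformly in $u$. Take $N$ large. If $s>b$, then $s^*=z<m_0$, and Corollary \ref{signs}(ii) and Lemma \ref{relay}(ii) give $P(s)<P(b)<J(R_N)$, a contradiction. Hence $s^*-\varepsilon\le s\le b$, and $u=R_N$ by Lemma \ref{relay}(i).
\end{proof}

\section{Two case studies}\label{examples}

In both examples $f_1=g=k=1/(1+m)$. With $q:=f_2/f_1$, one finds
\begin{equation}\label{ex}
\frac1\gamma=1+m+\frac2{f_2-f_1}\quad\text{where } q>1,\qquad
\theta=\frac{\gamma^{-2}-(1+m)^2}{2}=\frac{2(1+m)}{f_2}\Big(\frac q{q-1}\Big)^2\quad\text{on }\mathcal S .
\end{equation}

\subsection{A model with infinitely many singular arcs}

Take $f_2(m)=m\,\alpha(m)$, with $\alpha$ smooth, positive and non-decreasing. The last expression in \eqref{ex} is then decreasing on $\{q>1\}$. A constant $\alpha$ gives the model of Benyahia \emph{et al.} treated in \cite[Section 5.1]{K}, with $b=e=1$ in the notation used there. It satisfies Hypothesis \ref{H3} and \eqref{crit}, so \eqref{fb0} is indeed optimal for that model.

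Now let the detachment coefficient increase by steps:
\[
\alpha(m)=1+\sum_{j\ge1}\frac{2^{-j}}{1+\exp(-8^j(m-j))}.
\]
The data satisfy \cite[Hypothesis 2.1]{K}. The series converges uniformly on a complex neighborhood of each compact real interval. So $\gamma$ is analytic and non-constant, and Hypothesis \ref{H2} holds. For an integer $j\ge3$ one has $j<f_2(j)<2j$ and $f_2'(j)\ge j4^{j-1}$. Hence $\gamma(j)>0$ and, by \eqref{ex},
\[
(1/\gamma)'(j)\le1-\frac{4^{j-1}}{2j}<0 .
\]
The smallest maximizer $z_j$ of $\gamma$ on $[j,\infty)$ is thus larger than $j$. It is a local maximizer of $\gamma$ and belongs to $\mathcal S$.

Let $s<z_j$, and let $s^+\le z_j$ be the first point of $\mathcal S\cap[s,\infty)$. Then $\theta(s)\ge\theta(s^+)\ge\theta(z_j)$. For $(\tau,m_0)=(\theta(z_j),z_j)$, the function $P$ is therefore strictly increasing by Corollary \ref{signs}(i). By Proposition \ref{disp}(iv), every $z_j$ is active. Since $z_j\to\infty$ and $\theta(z_j)\le\theta(z_3)$, the synthesis \eqref{fb} has infinitely many singular arcs for each horizon $T>\theta(z_3)$.

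\subsection{Cogan--Chellam model}

Take $f_2(m)=m/(1+m)$. This is the model of \cite{Cogan} with the unit parameters used in \cite[Section 5.2]{K}. Here $\gamma=(m-1)/(m+1)^2$, so Hypothesis \ref{H3} holds with $\bar m=3$. For $m\ge3$,
\[
\theta(m)=2m+8+\frac{16}{m-1}+\frac8{(m-1)^2},\qquad B(3,m)=m-3+\ln\frac m3 .
\]
The function $\chi:=\theta-B(3,\cdot)$ is strictly convex, with $\chi(3)=24$ and
\[
\chi'(m)=\frac{m-1}m-\frac{16m}{(m-1)^3}.
\]
Its minimum is at $m_c=3+2\sqrt2$, where $\theta(m_c)=12+8\sqrt2$. Beyond $m_c$ both $\chi$ and $\theta$ increase. By Corollary \ref{old}, \emph{the feedback \eqref{fb0} is optimal from all initial conditions if and only if $T\le12+8\sqrt2\approx23.3$}. The horizon used in \cite{K} is $T=40$.

Let $m_0>3$, $L:=\ln(m_0/3)$ and $c:=\tau-B(3,m_0)$. Then $\tau_s-\theta(s)=c-\chi(s)$ for $s\ge3$. Corollary \ref{signs} gives $\Theta=\theta$ on $(3,m_c]$ and $\Theta<\theta$ on $(m_c,\infty)$. By Proposition \ref{disp}(iii), the graph of $\Theta$ over $(m_c,\infty)$ consists of dispersal points.

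If $c\ge24$, then $P$ increases up to $3$, decreases, and possibly increases again. So $V=\max(P(3),P(m_0))$, where
\begin{equation}\label{two}
P(3)=\frac{\tau+11-m_0-9L}{8},\qquad P(m_0)\ge\sqrt{(m_0+1)^2+2\tau}-(m_0+1).
\end{equation}
The last expression is the production of $u\equiv1$, and it equals $P(m_0)$ when $\tau\le\theta(m_0)$.

For instance, take $\tau=T=40$ and $m_0=16$. Then $c>24$ and $\theta(16)>40$. The feedback \eqref{fb0} never backwashes, and produces $\sqrt{369}-17<2.21$. The optimum is
\[
P(3)=\frac{35-9\ln(16/3)}8>2.49 .
\]

For $m_0\ge61$ the dispersal curve has a closed form. Indeed, at $c=24$ one has $P(3)=4-L<1<P(m_0)$. Hence $\Theta(m_0)$ corresponds to some $c>24$, and it solves $P(3)=P(m_0)$ with equality in \eqref{two}. This gives
\[
\Theta(m_0)=\frac12\Big(8+\sqrt{(m_0-3)(m_0-9)+18L}\Big)^2-\frac12(m_0+1)^2=m_0+9\ln m_0+O(1),
\]
whereas $\mathcal C$ corresponds to $\theta(m_0)=2m_0+O(1)$. For $T=2m_0$, the feedback \eqref{fb0} produces at most $Tg(m_0)<2$ from $(0,m_0)$, while $V\ge(m_0+11-9L)/8$. The ratio of the optimum to the production of \eqref{fb0} thus tends to infinity with $m_0$.

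\section{Conclusion}

Under Hypothesis \ref{H1}, the synthesis is governed by the envelope $\Gamma$ and by two thresholds on the remaining time. The threshold $\theta$ marks the end of a singular arc, and $\Theta$ decides whether to backwash. However many singular arcs the synthesis contains, every initial condition has an optimal trajectory that uses at most one of them. For a single peak, the feedback of \cite{K} is optimal exactly under condition \eqref{crit}. In the single-peak case, a set-point rule with two levels is also the exact optimum for a bounded number of backwashes, provided that $m_0\le\bar m$ and $\tau>\theta(m_0)$.

Two cases are not settled here: a small number of backwashes when $\gamma$ has several peaks, and models with a second, irreversible, fouling variable.

\end{document}
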